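# A Short Proof of the Hamilton-Jacobi Characterization of the Minimum Discounted Reward Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Akametalu, Ghosh, Fisac and Tomlin that the minimum discounted reward value function is the unique viscosity solution of a Hamilton-Jacobi equation. The setting is theirs: bounded Lipschitz dynamics, compact input sets, a bounded Lipschitz reward, and a discount rate $\lambda>0$. The proof consists of one Taylor expansion and one maximization. It needs no prior continuity estimate, no dynamic programming identity, and no outside comparison theorem. Uniqueness holds among functions that are $o(e^{\lambda|x|/M})$ at infinity, where $M$ bounds the dynamics, and in particular among bounded functions. The original statement names no growth condition; an example shows that one is needed and that ours is sharp.

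## I. Introduction

Hamilton-Jacobi (HJ) reachability describes the states from which a disturbance can force a system into a target by means of the value function of a differential game. Akametalu, Ghosh, Fisac and Tomlin [1] introduced a discounted version of this game, the *minimum discounted reward* (MDR) problem, whose discretization is a contraction. Their main result, [1, Theorem 1], identifies the MDR value function as the unique viscosity solution of a stationary HJ equation.

The established route to such a result is that of Evans and Souganidis [2]; see [3], [4] for extremum-over-time outcomes and [5] for a textbook account. It has four stages:

1. Prove that the value function is continuous.
2. Prove a dynamic programming identity.
3. Derive the two viscosity inequalities from that identity.
4. Prove a comparison theorem.

The proof in [1] asserts the first stage, treats the third by contradiction with cases, and cites the fourth. Later treatments keep the same plan. Xue et al. [6] begin with a regularity lemma and a two-sided dynamic programming principle for a closely related discounted game. El-Hajj et al. [7] treat one player, obtain continuity from Grönwall's inequality and a truncation of the horizon, and refer to [5] for the last two stages. Hirsch et al. [8] develop the theory for general finite-horizon tasks, with comparison by a cone of dependence argument.

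We replace the four stages with two lemmas. The first tests the semicontinuous envelopes of the value function directly against its definition. One expansion serves both viscosity inequalities, with no argument by contradiction and no cases. The second compares a subsolution with a supersolution, using a penalty that absorbs all of its own error terms. The penalized maximum is then nonpositive outright, so the usual study of the maximizers as the penalty parameter vanishes is not needed. Continuity and uniqueness both follow from the resulting inequality. Beyond elementary analysis, we use only the existence and uniqueness of trajectories.

The individual devices are classical.

- The opening moves and splicing of signals in Lemma 1 are special cases of constructions in [2].
- Working with envelopes and recovering continuity from comparison goes back to Ishii [9] and to Barles and Perthame [10]. It also underlies weak dynamic programming [11], [12].
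- Doubling of variables for viscosity solutions is due to Crandall and Lions [13]. Power penalties are a standard way to get Hölder estimates [14], and unbounded solutions are treated in [15]. Our Hölder exponent is familiar from discounted integral costs [5, Ch. III].

Our contribution is to combine these so that the remaining steps drop out. The result is the simplest complete proof of the theorem that we know.

Section II fixes the setting. Section III contains the proof, followed by a short proof of the contraction theorem of [1]. Section IV gives examples on the hypotheses, and Section V concludes. The one-player problem is the case of a single disturbance value.

## II. Background

### A. System Model

Let $\mathcal U\subset\mathbb R^{n_u}$ and $\mathcal D\subset\mathbb R^{n_d}$ be nonempty and compact. Let $f:\mathbb R^n\times\mathcal U\times\mathcal D\to\mathbb R^n$ be continuous, with constants $M,K>0$ such that

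$$
|f(x,u,d)|\le M,\qquad |f(x,u,d)-f(y,u,d)|\le K|x-y|. \tag{1}
$$

Write $\mathbb U$ and $\mathbb D$ for the measurable signals on $[0,\infty)$ with values in $\mathcal U$ and $\mathcal D$. For each $x$, $\mathbf u\in\mathbb U$ and $\mathbf d\in\mathbb D$, there is exactly one locally absolutely continuous trajectory $\xi=\xi_x^{\mathbf u,\mathbf d}$ with $\xi(0)=x$ and $\dot\xi=f(\xi,\mathbf u,\mathbf d)$ almost everywhere [16, Ch. 2].

A map $\beta:\mathbb U\to\mathbb D$ is a *nonanticipative strategy* if, for every $t\ge0$,

$$
\mathbf u=\hat{\mathbf u}\ \text{a.e. on }[0,t]\quad\Longrightarrow\quad \beta[\mathbf u]=\beta[\hat{\mathbf u}]\ \text{a.e. on }[0,t].
$$

Let $\mathcal B$ be the set of these strategies. This is the standard notion, which [1] describes in words; the formula printed there omits the upper limit $t$.

### B. The Value Function

Fix $\lambda>0$ and a bounded Lipschitz function $h:\mathbb R^n\to\mathbb R$. The outcome and the value function are

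$$
J(x,\mathbf u,\mathbf d)=\inf_{t\ge0}e^{-\lambda t}h\big(\xi_x^{\mathbf u,\mathbf d}(t)\big),\qquad
U(x)=\inf_{\beta\in\mathcal B}\,\sup_{\mathbf u\in\mathbb U}J(x,\mathbf u,\beta[\mathbf u]). \tag{2}
$$

Clearly $|U|\le\sup|h|$. In [1], $h=l-L$, where $l$ is the signed distance to the target clipped to $[-L,L]$, and reachable sets are approximated by sublevel sets of $U+L$.

Enlarging $K$ if necessary, assume $K\ge\lambda$ and put $\alpha=\lambda/K\in(0,1]$. Since $h$ is bounded and Lipschitz, there is $C>0$ with

$$
|h(x)-h(y)|\le C|x-y|^\alpha\quad\text{for all }x,y. \tag{3}
$$

### C. Viscosity Solutions

With $H(x,p)=\max_{u\in\mathcal U}\min_{d\in\mathcal D}p\cdot f(x,u,d)$, the HJ equation of [1] is

$$
0=\min\{h(x)-U(x),\ H(x,\nabla U(x))-\lambda U(x)\}. \tag{4}
$$

Define

$$
F(x,p)=\min\{h(x),\ H(x,p)/\lambda\}.
$$

Dividing one entry of a minimum by a positive number does not change the sign of the minimum. Hence $\min\{h(x)-a,\ H(x,p)-\lambda a\}$ has the sign of $F(x,p)-a$, and the definitions in [1] take the following form.

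**Definition 1.** An upper semicontinuous $v:\mathbb R^n\to\mathbb R$ is a *subsolution* of (4) if $v(x)\le F(x,\nabla\psi(x))$ whenever $\psi\in C^1(\mathbb R^n)$ and $v-\psi$ has a local maximum at $x$. A lower semicontinuous $w:\mathbb R^n\to\mathbb R$ is a *supersolution* if $w(x)\ge F(x,\nabla\psi(x))$ whenever $\psi\in C^1(\mathbb R^n)$ and $w-\psi$ has a local minimum at $x$. A *viscosity solution* is a function that is both.

We use the upper and lower semicontinuous envelopes

$$
U^*(x)=\inf_{r>0}\,\sup_{|z-x|\le r}U(z),\qquad U_*(x)=\sup_{r>0}\,\inf_{|z-x|\le r}U(z).
$$

They are bounded, and $U_*\le U\le U^*$.

## III. The Minimum Discounted Reward Theorem

### A. Characterizing the Value Function

**Lemma 1.** *$U^*$ is a subsolution of (4), and $U_*$ is a supersolution.*

*Proof.* Fix $x\in\mathbb R^n$ and $\psi\in C^1(\mathbb R^n)$, and set

$$
a=\psi(x),\qquad g(u,d)=\nabla\psi(x)\cdot f(x,u,d)-\lambda a,
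$$

$$
G=\max_u\min_d g(u,d)=H(x,\nabla\psi(x))-\lambda a .
$$

For small $\delta>0$, consider a trajectory that starts at a point $z$ with $|z-x|\le\delta^2$, and let $y$ be its state at time $\delta$. Write $\mathbf u_\delta=\mathbf u(\delta+\cdot)$, and likewise $\mathbf d_\delta$. All error terms below refer to $\delta\to0$ and are uniform in $z$ and in the signals.

During $[0,\delta]$ the trajectory stays within $\delta^2+M\delta$ of $x$. Splitting the infimum in $J$ at time $\delta$ therefore gives

$$
J(z,\mathbf u,\mathbf d)=\min\{h(x)+o(1),\ e^{-\lambda\delta}J(y,\mathbf u_\delta,\mathbf d_\delta)\}. \tag{5}
$$

By (1), $y-x=\int_0^\delta f(x,\mathbf u(t),\mathbf d(t))\,dt+O(\delta^2)$, so Taylor's formula gives

$$
e^{-\lambda\delta}\psi(y)=a+\int_0^\delta g(\mathbf u(t),\mathbf d(t))\,dt+o(\delta). \tag{6}
$$

*Subsolution.* Let $U^*-\psi$ have a local maximum at $x$. Adding a constant to $\psi$, we may assume that $a=U^*(x)$, so that $U\le\psi$ near $x$.

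Take a dense sequence $(d_i)$ in $\mathcal D$, and let $b(u)$ be its first term with $g(u,d_i)<G+\delta$. Such a term exists because $\min_d g(u,d)\le G$. The map $b$ is Borel because each of these conditions is open in $u$. For each $y\in\mathbb R^n$, choose $\beta_y\in\mathcal B$ with $\sup_{\mathbf u}J(y,\mathbf u,\beta_y[\mathbf u])\le U(y)+\delta^2$.

Starting from $z$, let the disturbance play $b(\mathbf u(t))$ for $t<\delta$ and $\beta_y[\mathbf u_\delta](t-\delta)$ for $t\ge\delta$, where $y$ is the state reached at time $\delta$. This strategy is nonanticipative, since $y$ depends only on $\mathbf u$ restricted to $[0,\delta]$. For every $\mathbf u$, it keeps $g<G+\delta$ on $[0,\delta)$ and gives $J(y,\mathbf u_\delta,\mathbf d_\delta)\le\psi(y)+\delta^2$. By (5) and (6),

$$
a\le\sup_{|z-x|\le\delta^2}U(z)\le\min\{h(x)+o(1),\ a+\delta G+o(\delta)\}. \tag{7}
$$

Subtract $a$, divide the second entry by $\delta$, and let $\delta\to0$. This yields $\min\{h(x)-a,\,G\}\ge0$, as required.

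*Supersolution.* Now let $U_*-\psi$ have a local minimum at $x$, with $a=U_*(x)$, so that $U\ge\psi$ near $x$. Choose $\bar u\in\mathcal U$ with $g(\bar u,d)\ge G$ for all $d$.

Fix $z$ and any $\beta\in\mathcal B$, and consider the controls $\mathbf u$ that equal $\bar u$ on $[0,\delta)$. Since $\beta$ is nonanticipative, they all lead to the same state $y$, and the map $\mathbf u_\delta\mapsto\beta[\mathbf u]_\delta$ belongs to $\mathcal B$. By the definition of $U(y)$, one of these controls satisfies

$$
J(y,\mathbf u_\delta,\beta[\mathbf u]_\delta)\ge U(y)-\delta^2\ge\psi(y)-\delta^2 .
$$

As $z$ and $\beta$ were arbitrary, (5) and (6) give

$$
a\ge\inf_{|z-x|\le\delta^2}U(z)\ge\min\{h(x)+o(1),\ a+\delta G+o(\delta)\}.
$$

The same limit as in (7) yields $\min\{h(x)-a,\,G\}\le0$. ∎

**Lemma 2.** *Let $v$ be a subsolution and $w$ a supersolution of (4), both $o(e^{\lambda|x|/M})$ as $|x|\to\infty$. Then*

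$$
v(x)-w(y)\le C|x-y|^\alpha\quad\text{for all }x,y\in\mathbb R^n .
$$

*Proof.* For $\varepsilon>0$, write $\langle z\rangle=(\varepsilon^2+|z|^2)^{1/2}$ and define the smooth functions

$$
k(z)=C\langle z\rangle^{\alpha},\qquad \theta(x)=\varepsilon e^{\lambda\langle x\rangle/M},\qquad P(x,y)=k(x-y)+\theta(x)+\theta(y).
$$

Differentiating, and using $K\alpha=\lambda$, we find

$$
K|z|\,|\nabla k(z)|\le\lambda k(z),\qquad M|\nabla\theta(x)|\le\lambda\theta(x). \tag{8}
$$

The function $v(x)-w(y)-P(x,y)$ is upper semicontinuous and tends to $-\infty$ as $|x|+|y|\to\infty$. Let $(x,y)$ be a point where it is largest, and put

$$
p=\nabla k(x-y)+\nabla\theta(x),\qquad q=\nabla k(x-y)-\nabla\theta(y).
$$

Freezing one variable at a time, Definition 1 gives $v(x)\le F(x,p)$ and $w(y)\ge F(y,q)$.

By (3), $h(x)\le h(y)+P(x,y)$. By (1) and (8), for all $u$ and $d$,

$$
p\cdot f(x,u,d)\le q\cdot f(y,u,d)+\lambda P(x,y).
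$$

Minima and maxima preserve these inequalities, so $F(x,p)\le F(y,q)+P(x,y)$. Thus $v(x)-w(y)-P(x,y)\le0$ at the maximizer, and hence at every pair of points. At any fixed pair, $P(x,y)\to C|x-y|^\alpha$ as $\varepsilon\to0$. ∎

The main theorem of [1] now follows.

**Theorem 1.** *Under the assumptions of Section II, $U$ is a bounded viscosity solution of (4), and $|U(x)-U(y)|\le C|x-y|^\alpha$. It is the only viscosity solution that is $o(e^{\lambda|x|/M})$ at infinity. In particular, it is the only bounded one and the only uniformly continuous one.*

*Proof.* Lemmas 1 and 2 give $U^*(x)-U_*(y)\le C|x-y|^\alpha$. Taking $y=x$ shows that $U^*=U=U_*$. So $U$ is a viscosity solution and satisfies the Hölder bound. If $W$ is a viscosity solution with the stated growth, Lemma 2 applied to $(W,U)$ and to $(U,W)$ gives $W=U$. Bounded functions and uniformly continuous functions grow at most linearly, so both classes are covered. ∎

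### B. Computing the Value Function

For completeness, we also prove the other theorem of [1], by the usual argument for discounted games [17]. Let $x_1,\dots,x_N$ be grid nodes, let $\Delta t>0$, and put $\gamma=e^{-\lambda\Delta t}<1$. Let $\phi(x)\in\mathbb R^N$ be the vector of interpolation weights at $x$, which are nonnegative and sum to one. In components, the backup operator of [1] is

$$
B[A]_i=\min\Big\{h(x_i),\ \gamma\sup_{u}\inf_{d}\ \phi\big(x_i+\Delta t\,f(x_i,u,d)\big)\cdot A\Big\}.
$$

**Theorem 2.** *For all $A,A'\in\mathbb R^N$, $\ \|B[A]-B[A']\|_\infty\le\gamma\|A-A'\|_\infty$.*

*Proof.* Put $c=\|A-A'\|_\infty$. Every weight vector satisfies $\phi\cdot A\le\phi\cdot A'+c$, so $B[A]_i\le B[A']_i+\gamma c$ for each $i$. Now exchange $A$ and $A'$. ∎

## IV. Examples

The first two examples show that neither exponent in the penalty $P$ can be improved. Both are scalar systems without inputs, with $h=l-1$ and $l$ the signed distance to the target clipped to $[-1,1]$. They therefore lie within the setting of [1].

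### A. Constant Drift

Let $f\equiv1$, so that $M=1$, and take the target $(0,\infty)$. Then $h=0$ on $(-\infty,-1]$ and $h\ge-2$ everywhere. For every $c\ge2e^\lambda$, the function $W(x)=-ce^{\lambda x}$ satisfies $W\le h$ and $W'=\lambda W$. It is thus a classical solution of (4), and hence a viscosity solution.

Uniqueness is therefore false without a growth condition, and $o(e^{\lambda|x|/M})$ in Theorem 1 cannot be relaxed to $O(e^{\lambda|x|/M})$.

### B. An Unstable Equilibrium

Let $f(x)=K\min\{\max\{x,-2\},2\}$ with $K\ge\lambda$, and take the target $(2,\infty)$. The origin is an equilibrium with $h(0)=0$, so $U(0)=0$. From $x\in(0,2)$, the trajectory reaches the point $2$, where $h=-1$, at time $K^{-1}\log(2/x)$. Hence $U(x)\le-(x/2)^{\lambda/K}$, and no Hölder exponent larger than $\alpha$ is possible.

### C. Double Integrator and Pursuit-Evasion Game

The two benchmarks in [1] have dynamics that are Lipschitz in $x$ but unbounded on $\mathbb R^n$. They satisfy $|f|\le M(1+|x|)$ in place of the first bound in (1). Under this weaker bound, our proof still shows that $U$ is the unique *bounded* viscosity solution.

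Lemma 1 needs a bound on $f$ only near $x$. In Lemma 2, take $v$ and $w$ bounded and use $\theta(x)=\varepsilon(1+|x|^2)^{\lambda/(3M)}$. This function tends to infinity with $|x|$ and satisfies $M(1+|x|)\,|\nabla\theta(x)|\le\lambda\theta(x)$, which replaces the second inequality in (8). The rest of the proof is unchanged.

## V. Conclusions and Future Work

The HJ characterization of the MDR value function follows from the short-time expansion (6) and the two differential inequalities (8). The first ties the game to the equation. The second gives continuity and uniqueness together, with a sharp Hölder exponent and a sharp growth condition. The inequalities (8) rely on $\lambda>0$, and we make no claim about the undiscounted problem. A natural next step is to apply the same two lemmas to discounted reach-avoid games.
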